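\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}

\title{Very Simple Generative Models Hide\\ Quadratically Many Moments}
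\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of learning a distribution over $\R^d$ that is
generated from Gaussian noise by a linear map and one hidden layer of $S$ ReLUs.
Chen, Li, and Li \cite{CLL22} proved a statistical query (SQ) lower bound of
$d^{\Omega(S)}$, using weights of magnitude $S^{O(S)}$.

We improve this to $d^{\Omega(S^2)}$ for $S\le d^{0.49}$, and to
$2^{\Omega(d)}$ for $S=\lfloor\sqrt d\rfloor$. Our generators have constant
weights and a Jacobian of constant condition number, and they are hard even to
distinguish from a standard Gaussian. For well-conditioned generators with one
hidden direction, a class that contains our instances, we give a matching
$d^{O(S^2)}$ algorithm.

The main step is to construct a network with $O(\sqrt m)$ ReLUs whose Gaussian
pushforward is far from $\calN(0,1)$ but has exactly the same first $m$ moments.
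We show that $\Omega(\sqrt m)$ ReLUs are necessary whenever the gradient is
bounded away from zero.
\end{abstract}

\section{Introduction}

A generative model describes a distribution as the law of $F(x)$, where $x$ is
Gaussian noise and $F$ is a neural network. A learner sees only the outputs and
must produce some distribution close to theirs.

Chen, Li, and Li \cite{CLL22} showed that one hidden layer already makes this
hard for statistical query algorithms. Their generator outputs a scalar network
$f$ along a hidden direction $v\in\R^d$, and independent standard Gaussians
along $v^\perp$. The difficulty of such an instance is governed by the number
of moments that the output of $f$ shares with $\calN(0,1)$. They match $m$
moments, to any desired precision, with $O(m)$ ReLUs and weights $m^{O(m)}$. So
$S$ ReLUs give a lower bound of $d^{\Omega(S)}$, and the weights remain
polynomial up to $S=\Theta(\log d/\log\log d)$.

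A linear exponent is the familiar behavior. A one-dimensional mixture of $k$
Gaussians can share $\Theta(k)$ moments with $\calN(0,1)$ without being equal to
it, and no more \cite{DKS17,MV10}. But $S$ neurons have about $S^2/2$ pairwise
angles, and each of them affects the output distribution. This suggests a
question:
\begin{center}
\emph{How many Gaussian moments can $S$ ReLUs match, and how large must their
weights be?}
\end{center}

\subsection{Our Results}

For well-conditioned networks whose output is far from Gaussian, the answer is
$\Theta(S^2)$ moments, and constant weights suffice. The resulting lower bound
is as follows.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $S$ be at least a large constant and at most $\sqrt d$. There is a family
of generators $F:\R^{d+O(S)}\to\R^d$ with the following properties.
\begin{itemize}
\item Each $F$ is a linear map plus one hidden layer with at most $S$ ReLUs
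\emph{in total}. Its weights are $O(1)$, and the $d$ singular values of its
Jacobian are $\Theta(1)$ almost everywhere.
\item Each pushforward has total variation distance at least $0.99$ from
$\calN(0,\Id_d)$.
\item An SQ algorithm that distinguishes these pushforwards from
$\calN(0,\Id_d)$, or learns them to error $0.99$, needs
$(2d/S^2)^{\Omega(S^2)}$ queries or tolerance $(2d/S^2)^{-\Omega(S^2)}$.
\end{itemize}
\end{theorem}

At the size considered in \cite{CLL22}, the bound becomes
$d^{\Omega((\log d/\log\log d)^2)}$, and their bound is already reached with
$O(\sqrt{\log d/\log\log d})$ ReLUs. Since the weights no longer grow with $S$,
we can also continue up to a fully exponential bound. The singular values can be
confined to $[1/L,L]$ for any constant $L>1$, if $0.99$ is replaced by any
constant below $(L-1)/(L+1)$.

Our second result shows that the exponent cannot be improved further with
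generators of this kind.

\begin{theorem}[informal, see Theorems~\ref{thm:size} and~\ref{thm:alg}]
Suppose a scalar network has $S$ ReLUs and gradient norm $\Omega(1)$ almost
everywhere. If its pushforward is $\Omega(1)$-far from $\calN(0,1)$, then it
matches only $O(S^2)$ moments. Consequently, well-conditioned generators with
one hidden direction can be learned to any constant accuracy with
$d^{O(S^2)}$ queries of tolerance $d^{-O(S^2)}$.
\end{theorem}

Thus the SQ complexity of this class is $d^{\Theta(S^2)}$ for $S\le d^{0.49}$.
The construction is also optimal in its dependence on the Lipschitz constant.
As $m\to\infty$, the largest possible distance from $\calN(0,1)$ of an
$L$-Lipschitz pushforward matching $m$ moments tends to $1-1/L$, and
$O(\sqrt m)$ ReLUs come within any constant of this value
(Proposition~\ref{prop:lip}). We do not claim an upper bound for generators with
several hidden directions or with degenerate gradients.

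\subsection{Our Techniques}

The passage from moment matching to an SQ lower bound is the argument of
\cite{DKS17}, also used in \cite{CLL22}. Our work is in constructing the scalar
network. Up to scaling it has the form $\phi(y)+\epsilon H$, where $y$ is one
latent coordinate. The first term creates the distance from the Gaussian, and
the second corrects the moments.

\paragraph{Approximate matching.}
Near the origin, a Hermite polynomial of degree $m$ oscillates at scale
$1/\sqrt m$. It therefore barely notices a somewhat finer zigzag added to the
identity map on an interval of constant length. Such a zigzag has $O(\sqrt m)$
pieces and changes the density by a constant factor. We tune it so that its
effect on polynomials of degree $m$ is at most $m^{-25}$ in a suitable norm.

This is far from enough, since an SQ algorithm can detect an error of that size.
Nor can further tuning remove the error. If $\phi$ is increasing and has $S$
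pieces, its pushforward density crosses the Gaussian density $O(S)$ times, so
it matches only $O(S)$ moments exactly.

\paragraph{Exact matching.}
We need $m$ independent ways to adjust the moments, at a cost of $O(\sqrt m)$
neurons. Take a second latent coordinate $z$ and two families of $O(\sqrt m)$
thin parallel strips in the $(y,z)$-plane, one widely spaced and one closely
spaced. The $y$-coordinates of their $\Theta(m)$ crossings form a grid of
spacing $\Theta(1/\sqrt m)$ covering $[-5\sqrt m,5\sqrt m]$. This is the range
and resolution needed to control a polynomial of degree $m$.

Each strip uses four ReLUs to add a small centered noise to the output. If the
noises of two strips are correlated, the variance changes where they cross. The
matrix of correlations thus lets us adjust the conditional variance of $H$
separately at every grid point. To leading order, the remaining variance does
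not depend on $y$, and a rescaling removes its effect. We show that the
adjustments can cancel any small enough error in the moments, and a fixed point
argument makes the cancellation exact.

\paragraph{The converse.}
Along a random great circle in Gaussian space, a network of size $S$ consists
of $O(S)$ sinusoidal arcs. If its gradient is not small, it follows that its
pushforward is nearly invariant under shifts much smaller than $1/S$. A constant
distance from the Gaussian must then show up at frequency $O(S)$, and hence in a
moment of degree $O(S^2)$.

\subsection{Related Work}

\paragraph{Upper bounds.}
Wu, Dimakis, and Sanghavi \cite{WDS19} learn generators $\relu(Wx+b)$, which
have no hidden layer, when $b\ge0$. Dogariu and Bruna \cite[Question~3]{DB26}
ask when a Gaussian pushforward under the identity plus a few neurons can be
learned efficiently. Our model is close to theirs, but we allow $O(S)$ latent
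coordinates that are not passed to the output.

\paragraph{Lower bounds.}
The closest work is \cite{CLL22}. We know of no earlier improvement to its
dependence on the total number of nonlinear units. In supervised learning,
$d^{\Omega(S)}$ lower bounds are known for correlational queries \cite{DKKZ20},
and cryptographic hardness is known for one hidden layer of polynomial width
with noisy labels \cite{LZZ24}.

The framework of \cite{DKS17} has since been freed of its chi-squared
assumption \cite{DKRS23} and extended to sum-of-squares \cite{DKPP24}. These
results take a moment-matching distribution as input. For Gaussian mixtures,
\cite{BS23,DKKLP25} study how the number of matchable moments depends on the
mixing weights. We study the corresponding question for neurons.

\paragraph{Tools from earlier work.}
Lemma~\ref{lem:bang} is a version of the classical duality argument for the
Markov moment problem \cite{KN77}; see also \cite{HR65}. Step functions with
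vanishing moments were used for SQ lower bounds in \cite{DKZ20}. Combining a
coarse and a fine progression to get quadratically many differences is the idea
behind nested sensor arrays \cite{PV10}. Averaging over Gaussian great circles
is due to Maurey and Pisier \cite{Pis86}, and counting pieces along them follows
Kane \cite{Kan11}. Isoperimetric obstructions for Lipschitz generators appear
in \cite{SDDD22}.

\section{Technical Preliminaries}

\paragraph{Notation.}
Throughout, $g\sim\calN(0,1)$. We write $\gamma$ for its law and its density,
and $\Phi$ for its distribution function. For functions, $\norm{\cdot}_1$,
$\norm{\cdot}_2$ and $\iprod{\cdot,\cdot}$ refer to the standard Gaussian
measure, so $\norm{Q}_1=\E|Q(g)|$. The supremum norm is $\norm{\cdot}_\infty$
and convolution is $\star$. Let $\calP_m$ be the real univariate polynomials of
degree at most $m$. Asymptotic notation may hide dependence on the fixed
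parameters $\ell,L,\delta$, and on nothing else.

\paragraph{Networks and generators.}
We measure size and weights as in \cite{CLL22}.

\begin{definition}
A \emph{network of size $S$} is a function $f:\R^r\to\R$ of the form
\[
 f(x)=\sum_{i=1}^S s_i\relu(\iprod{w_i,x}+b_i),\qquad s_i\in\{\pm1\}.
\]
Its \emph{weights} are the numbers $\norm{w_i}$ and $|b_i|$. Its
\emph{pushforward} is the law of $f(x)$ for $x\sim\calN(0,\Id_r)$. It is
\emph{$(\ell,L)$-conditioned} if $\ell\le\norm{\nabla f}\le L$ almost
everywhere.
\end{definition}

For a unit vector $v\in\R^d$, let $U_v:\R^{d-1}\to v^\perp$ be a linear
isometry, and define
\[
 F_{f,v}(x,x')=f(x)\,v+U_vx'.
\]
If $A$ is the pushforward of $f$, we write $P^A_v$ for the law of $F_{f,v}$ on
a standard Gaussian input. The singular values of the Jacobian of $F_{f,v}$ are
$\norm{\nabla f}$ and $1$. Since $t=\relu(t)-\relu(-t)$, each output coordinate
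is a network of size $S+2$. Our lower bound therefore also applies when size is
counted per output coordinate, as it is in \cite{CLL22}.

\begin{definition}
Let $\calG_d(S,\ell,L)$ consist of all $P_v^A$ for which $A$ is the pushforward
of an $(\ell,L)$-conditioned network of size at most $S$, and the mean of $A$
lies in $[-L,L]$.
\end{definition}

\paragraph{Statistical queries.}
Given a query $h:\R^d\to[-1,1]$, the oracle $\STAT(\tau)$ returns its
expectation under the unknown distribution up to an adversarial error $\tau$.
Algorithms may be adaptive and randomized, and must succeed with probability
$2/3$ against every valid oracle. The oracle $\mathrm{VSTAT}(t)$ of
\cite{FGRVX17} always allows error $1/t$, so a lower bound for $\STAT(\tau)$
also holds for $\mathrm{VSTAT}(1/\tau)$.

\paragraph{Polynomial inequalities.}
We use one result from weighted approximation theory.

\begin{fact}[Freud's inequality; the case $p=1$ of {\cite[Theorem~1]{EI20}}]
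\label{fact:freud}
There is an absolute constant $C$ such that
$\norm{Q'}_1\le C\sqrt m\,\norm{Q}_1$ for all $Q\in\calP_m$.
\end{fact}

The following consequences are proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0\ge1$ for which the following hold. Let
$m\ge1$, let $Q\in\calP_m$, and set
\[
 \Delta=\frac1{100\,C_0\sqrt m}.
\]
\begin{enumerate}
\item Each of $\norm{Q'}_1$, $\E|gQ(g)|$, $\int|(Q\gamma)'|$ and
$\norm{Q\gamma}_\infty$ is at most $C_0\sqrt m\,\norm Q_1$.
\item $\E\bigl[|Q(g)|\mathbf 1\{|g|>4\sqrt m\}\bigr]\le e^{-2m}\norm Q_1$.
\item If a random variable $Y$ satisfies $|Y-g|\le2\Delta$ almost surely, then
\[
 \E|Q(Y)-Q(g)|\le\tfrac1{10}\norm Q_1
 \qquad\text{and}\qquad
 \E|gQ(Y)|\le2C_0\sqrt m\,\norm Q_1 .
\]
\end{enumerate}
\end{lemma}

\section{Statistical Query Lower Bound}

For $0<\ell<1<L$, define
\[
 \rho=\rho(\ell,L)=\frac{(1-\ell)(L-1)}{L-\ell}.
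\]
Note that $\rho(1/L,L)=(L-1)/(L+1)$, and that $\rho\to1-1/L$ as $\ell\to0$.

\begin{theorem}\label{thm:main}
Fix $0<\ell<1<L$ and $0<\delta<\rho/2$. There are $c\in(0,1/2]$ and $C>0$ such
that the following holds whenever $C\le S\le\sqrt d$. Let
$m=\lfloor cS^2\rfloor$ and $q=(d/m)^{m/8}$. There is an $(\ell,L)$-conditioned
network of size at most $S$, with weights at most $C$ and pushforward $A$, such
that:
\begin{enumerate}
\item Every $P_v^A$ lies in $\calG_d(S,\ell,L)$ and satisfies
$\dtv(P_v^A,\calN(0,\Id_d))\ge\rho-\delta$.
\item No algorithm making at most $q$ queries to $\STAT(1/q)$ distinguishes
$\calN(0,\Id_d)$ from the family $\{P_v^A\}_v$.
\item No such algorithm learns this family to total variation distance
$\rho-2\delta$, even if it may output an arbitrary distribution.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:informal} is the case $L=1/\ell=300$ and $\delta=10^{-3}$. The
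proof rests on the following construction, which occupies
Section~\ref{sec:moment}.

\begin{theorem}\label{thm:moment}
Fix $0<\ell<1<L$ and $\delta>0$. For all sufficiently large $m$, there is an
$(\ell,L)$-conditioned network with size and input dimension $O(\sqrt m)$, and
weights $O(1)$, whose pushforward $A$ satisfies
\begin{enumerate}
\item $\E_{x\sim A}[x^k]=\E[g^k]$ for $k=1,\dots,m$;
\item $\chi^2(A,\gamma)=O(1)$;
\item $\dtv(A,\gamma)\ge\rho-\delta$.
\end{enumerate}
\end{theorem}

We use the correlation bound of \cite{DKS17} in an averaged form.

\begin{lemma}\label{lem:corr}
Let $k\ge1$, let $w\in L^2(\gamma)$ be orthogonal to $\calP_{k-1}$, and put
$w_v(x)=w(\iprod{v,x})$. For $v$ uniform on the unit sphere and any
square-integrable $h:\R^d\to\R$,
\[
 \E_v\iprod{h,w_v}^2\le(k/d)^{k/2}\,\norm h_2^2\,\norm w_2^2 .
\]
\end{lemma}

\begin{proof}
The left side is $\iprod{h\otimes h,\E_v[w_v\otimes w_v]}$. By Cauchy--Schwarz,
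this is at most $\norm h_2^2\,(\E_{v,v'}\iprod{w_v,w_{v'}}^2)^{1/2}$, where
$v'$ is an independent copy of $v$. Expanding $w$ in Hermite polynomials gives
$|\iprod{w_v,w_{v'}}|\le|\iprod{v,v'}|^k\norm w_2^2$. Finally,
$\E\iprod{v,v'}^{2k}\le(2k-1)!!/d^k\le(k/d)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c$ small enough that the network from Theorem~\ref{thm:moment} has size
at most $S$. Part~1 follows, since $A$ has mean zero and
$\dtv(P_v^A,\calN(0,\Id_d))=\dtv(A,\gamma)$. Let $\chi=\chi^2(A,\gamma)=O(1)$.
Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$.

Fix the algorithm's randomness and answer every query with its exact Gaussian
expectation. This determines its queries and its output. Apply
Lemma~\ref{lem:corr} with $w=A/\gamma-1$ and $k=m$, noting that
$(m/d)^{m/2}=q^{-4}$. By Markov's inequality and a union bound, the fraction of
$v$ for which some answer is invalid for $P_v^A$ is at most
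\[
 q\cdot q^2\cdot\chi q^{-4}=\chi/q\le\chi\,2^{-m/8}=o(1).
\]
Consider the oracle for $P_v^A$ that returns the Gaussian expectation whenever
this is valid. For random $v$, the algorithm has the same output against this
oracle as in the Gaussian case, with probability $1-o(1)$. This proves Part~2.

For Part~3, it now suffices to show that a fixed distribution $\widehat P$ is
within $\rho-2\delta$ of $P_v^A$ for only an $o(1)$ fraction of $v$. Choose
$B\subset\R$ with $A(B)-\gamma(B)\ge\rho-\delta$, and let
$B_v=\{x:\iprod{v,x}\in B\}$. Let $h$ be the density of the absolutely
continuous part of $\widehat P$ relative to $\calN(0,\Id_d)$. Let $E$ be the
set $\{h\le d^{1/4}\}$, with a null set carrying the singular part removed. The
complement of $E$ has Gaussian measure at most $d^{-1/4}$, so Cauchy--Schwarz
gives
\[
 P_v^A(B_v\cap E)\ge A(B)-\sqrt{1+\chi}\;d^{-1/8}.
\]
On the other hand, for $w=\mathbf 1_B-\gamma(B)$,
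\[
 \widehat P(B_v\cap E)\le\gamma(B)+\iprod{h\mathbf 1_E,w_v}.
\]
Since $\norm{h\mathbf 1_E}_2^2\le d^{1/4}$, Lemma~\ref{lem:corr} with $k=1$
bounds the mean square of the last term by $d^{-1/4}$. Hence
$\dtv(\widehat P,P_v^A)\ge\rho-\delta-o(1)$ for all but an $o(1)$ fraction
of $v$.
\end{proof}

\section{Moment-Matching Construction}\label{sec:moment}

We now prove Theorem~\ref{thm:moment}. Throughout this section $m$ is
sufficiently large, $\Delta$ is as in Lemma~\ref{lem:poly}, and $o(1)$ refers to
$m\to\infty$.

\subsection{Approximate Matching With Bounded Slopes}

Fix constants $a\in(1/L-1,0)$, $b\in(0,1/\ell-1)$ and $R\ge1$ such that, for
$I=[-R,R]$,
\begin{equation}\label{eq:rhoprime}
 \rho':=\frac{|a|\,b}{|a|+b}\,\gamma(I)>\rho-\delta .
\end{equation}
This is possible because the fraction equals $\rho$ at $a=1/L-1$,
$b=1/\ell-1$. The goal of this subsection is the following lemma.

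\begin{lemma}\label{lem:zigzag}
There is a continuous piecewise-linear $\phi:\R\to\R$ with $O(\sqrt m)$
breakpoints, all in $I$, such that:
\begin{enumerate}
\item (Slopes) Its slopes lie in a compact subinterval of $(\ell,L)$ that does
not depend on $m$.
\item (Small displacement) $|\phi(y)-y|\le\Delta$ for all $y$, and
$\E\phi(g)=0$.
\item (Moments nearly match) $|\E P(\phi(g))-\E P(g)|\le m^{-25}\norm{P''}_1$
for all $P\in\calP_m$.
\item (Far from Gaussian) There is a union $B$ of $O(\sqrt m)$ intervals with
$\Pr[\phi(g)\in B]-\gamma(B)=\rho'+o(1)$.
\end{enumerate}
\end{lemma}

Let $K=1+b$ and $D=\lceil8KR/\Delta\rceil=\Theta(\sqrt m)$. Divide $I$ into $D$
\emph{cells} of length $\eta=2R/D\le\Delta/(4K)$. For functions on $I$, write
\[
 w\equiv\tilde w\qquad\text{if}\qquad
 \int_I(w-\tilde w)\,Q\,\gamma=0\quad\text{for all }Q\in\calP_{D-1}.
\]
We first show that any Lipschitz function is equivalent to a zigzag with few
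pieces.

\begin{lemma}\label{lem:bang}
Let $\tilde w:I\to\R$ be Lipschitz, with derivative almost everywhere in a
compact subinterval of $(s_-,s_+)$. Then there is a continuous piecewise-linear
$w\equiv\tilde w$ that has at most $3D$ pieces, has all slopes in
$\{s_-,s_+\}$, and equals $\tilde w$ at the endpoints of every cell.
\end{lemma}

\begin{proof}
Let $t_k(y)=\int_{-R}^y x^k\gamma(x)\,dx$. Let $\mathcal T$ be the span of
$t_0,\dots,t_{D-1}$ and the indicators of the cells. The functional
\[
 t\mapsto\int_I\bigl(\max(s_-t,s_+t)-\tilde w't\bigr)
\]
is continuous and is at least a positive multiple of $\int_I|t|$. It therefore
has a minimizer $t$ on the finite-dimensional affine space $t_D+\mathcal T$.

Inside every cell we have $t'=Q\gamma$, for one and the same monic polynomial
$Q$ of degree $D$. By Rolle's theorem, the number of zeros of $t$ inside a cell
exceeds the number of zeros of $Q$ there by at most one. So $t$ has at most $2D$
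zeros inside cells.

Define $w$ by $w(-R)=\tilde w(-R)$, with slope $s_+$ where $t>0$ and slope $s_-$
where $t<0$. It has at most $3D$ pieces. As $t\ne0$ almost everywhere, we may
differentiate the functional at $t$ under the integral sign. This gives
$\int_I(w'-\tilde w')\,\tilde t=0$ for all $\tilde t\in\mathcal T$. Taking cell
indicators shows that $w=\tilde w$ at all cell endpoints. Taking
$t_0,\dots,t_{D-1}$ and integrating by parts shows that $w\equiv\tilde w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zigzag}]
We construct the inverse map, in the form $y\mapsto y+u(y)$ with $u$ supported
on $I$. The pushforward then has distribution function $\Phi(y+u(y))$. Write
\[
 \Phi(y+s)-\Phi(y)=\gamma(y)\bigl(s+N(y,s)\bigr),\qquad
 N(y,s)=\int_0^s\bigl(e^{-yt-t^2/2}-1\bigr)\,dt,
\]
and let $Nu$ denote the function $y\mapsto N(y,u(y))$. We will make $u+Nu$
equivalent to a very small function.

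\emph{The nonlinear term.}
Define the norm $[w]=\max(\norm w_\infty/\eta,\ \mathrm{Lip}(w))$. We claim that
\begin{equation}\label{eq:contract}
 [Nu-N\tilde u]=O(\eta)\,[u-\tilde u]
 \qquad\text{whenever }[u],[\tilde u]\le2K .
\end{equation}
The function $N$ is smooth on $I\times[-1,1]$, and its partial derivative $N_s$
is $O(|s|)$ there. This gives the required bound on the supremum norm. The
derivative of $Nu-N\tilde u$ is
\[
 \bigl(N_y(y,u)-N_y(y,\tilde u)\bigr)+N_s(y,u)\,(u-\tilde u)'
 +\bigl(N_s(y,u)-N_s(y,\tilde u)\bigr)\,\tilde u' .
\]
The first and third terms are $O(\norm{u-\tilde u}_\infty)$, and the second is
$O(\eta)\,\mathrm{Lip}(u-\tilde u)$. This proves \eqref{eq:contract}.

\emph{Iteration.}
Apply Lemma~\ref{lem:bang} to the zero function with slopes $a,b$, and call the
result $u_0$. Then $u_0\equiv0$ and $[u_0]\le K$. Put $e_0=Nu_0$. Given $u_k$
and $e_k$, apply Lemma~\ref{lem:bang} to $-e_k$ with slopes $\pm2[e_k]$ to get
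$w_k$, taking $w_k=0$ if $e_k=0$. Set
\[
 u_{k+1}=u_k+w_k,\qquad e_{k+1}=Nu_{k+1}-Nu_k .
\]
By induction, $u_k+Nu_k\equiv e_k$, and all these functions vanish at $\pm R$.
Every point of $I$ is within $\eta/2$ of a cell endpoint, so $[w_k]\le2[e_k]$.
By \eqref{eq:contract} and induction, $[e_k]=O(\eta^{k+1})$ and
$[u_k-u_0]=O(\eta)$ for $k\le50$. In particular $[u_k]\le2K$ at each step.

Let $u=u_{50}$, extended by zero outside $I$, and let $e=e_{50}$. Then $u$ has
$O(D)$ pieces, $\norm u_\infty\le\Delta/2$, and
$\norm e_\infty=O(\eta^{52})=O(m^{-26})$. On $I$, the slopes of $u$ are within
$O(\eta)$ of $a$ or $b$. Hence $y\mapsto y+u(y)$ is increasing. Its inverse
$\phi_0$ has its breakpoints in $I$, satisfies Part~1, and moves each point by
at most $\Delta/2$.

\emph{Moments.}
Let $P\in\calP_m$, and let $T\in\calP_{D-1}$ be the Taylor polynomial of $P'$ at
zero. By Lemma~\ref{lem:poly}(1) and $D\ge800\,C_0R\sqrt m$,
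\[
 \sup_I|P'-T|\le\frac{R^D}{D!}\cdot\frac{(C_0\sqrt m)^{D+1}}{\gamma(R)}
 \norm{P'}_1=O(\sqrt m\,2^{-D})\norm{P'}_1 .
\]
Integrating by parts and using $u+Nu\equiv e$, we get
\begin{align*}
 \E P(g)-\E P(\phi_0(g))&=\int_IP'\,(u+Nu)\,\gamma\\
 &=\int_IP'e\,\gamma+\int_I(P'-T)(u+Nu-e)\,\gamma
 =O(m^{-26})\norm{P'}_1 .
\end{align*}
In particular, $\mu=\E\phi_0(g)$ is $O(m^{-26})$. Set $\phi=\phi_0-\mu$, which
satisfies Parts~1 and~2. By Lemma~\ref{lem:poly}(3) applied to $P'$, the
displayed bound also holds for $\phi$.

Now $\E P(g)-\E P(\phi(g))$ does not change when a linear function is added to
$P$, so we may assume $P'(0)=0$. In that case $\norm{P'}_1\le2\norm{P''}_1$, by
Fubini's theorem and the bound $1-\Phi(y)\le2\gamma(y)$ for $y\ge0$. This proves
Part~3.

\emph{Distance.}
Let $B$ be the set where $u_0$ has slope $b$. Since $u_0$ vanishes at cell
endpoints, $B$ occupies a fraction $|a|/(|a|+b)$ of every cell. Thus
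$b\,\gamma(B)=\rho'+O(\eta)$. On $B$, the density of $\phi_0(g)$ is
\[
 \gamma(y+u(y))\,(1+u'(y))=(1+b+O(\eta))\,\gamma(y).
\]
So $\Pr[\phi_0(g)\in B]-\gamma(B)=\rho'+O(\eta)$. This density is at most
$1/\ell$ everywhere, so the shift by $\mu$ changes the probability by
$O(D|\mu|)=o(1)$. This proves Part~4.
\end{proof}

\subsection{Crossing Strips}

Set
\[
 n=\bigl\lceil(5\sqrt m/\Delta)^{1/2}\bigr\rceil=\Theta(\sqrt m),\qquad
 \Lambda=m^4,\qquad \calJ=\{-n^2,\dots,n^2+n-1\}.
\]
Every $p\in\calJ$ can be written uniquely as $ni+j$ with $-n\le i\le n$ and
$0\le j<n$. Our adjustable parameter is a vector $\theta$ in the cube
$\calK=[-1/m,1/m]^{\calJ}$. The matrix $\Gamma=(\theta_{ni+j})_{i,j}$ has
Frobenius norm $O(n/m)<1$.

Let $(y,z,\xi,\xi')\in\R\times\R\times\R^{2n+1}\times\R^n$ be a standard
Gaussian vector. This is the input of our network. Define
\[
 \zeta=\Gamma^\top\xi+(\Id-\Gamma^\top\Gamma)^{1/2}\xi'.
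\]
Each of $\xi$ and $\zeta$ has independent standard Gaussian coordinates, and
$\E[\xi_i\zeta_j]=\theta_{ni+j}$. Each $\zeta_j$ is a linear function of the
input with norm one.

Let $\clip(t)=\relu(t+1)-\relu(t-1)-1$, and let
\[
 \psi(t,s)=\clip(t+s)-\clip(t-s).
\]
This is a network of size four. It is odd in $s$, is bounded by $2$ in absolute
value, and vanishes when $|t|\ge1+|s|$. Define
\begin{equation}\label{eq:H}
 H_\theta=\sum_{i=-n}^{n}\psi(\Lambda z-ni,\ \xi_i)
 +\sum_{j=0}^{n-1}\psi(\Lambda z-y/\Delta+j,\ \zeta_j).
\end{equation}
The center lines of strips $i$ and $j$ cross at $y=(ni+j)\Delta$.

To describe the effect of a crossing, let $U$ be uniform on $[-1,1]$ and
independent of $g$. Let $\kappa$ be the density of the sum of two independent
copies of $g+U$, and put $\kappa_p(y)=\kappa(y/\Delta-p)$. The density $\kappa$
is even, has Gaussian decay, and has variance $8/3$. Also
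\begin{equation}\label{eq:unity}
 \sum_{p\in\mathbb Z}\kappa_p(y)=1,
\end{equation}
because the integer translates of the density of $U$ sum to one almost
everywhere.

\begin{lemma}\label{lem:variance}
There is a number $V=\Theta(\sqrt m)$, independent of $y$ and $\theta$, such
that for all $\theta\in\calK$ we have $\E[H_\theta\mid y]=0$ and
\[
 \sqrt{2\pi}\,\Lambda\;\E[H_\theta^2\mid y]
 =V+32\sum_{p\in\calJ}\theta_p\kappa_p(y)+O\bigl(m^{-2}+m^{-3}|y|\bigr).
\]
\end{lemma}

\begin{proof}
Given $(y,z)$, every summand in \eqref{eq:H} has mean zero, since $\psi$ is odd
in its second argument. This proves the first claim. Define
\[
 \nu(t)=\E\,\psi(t,g)^2,\qquad \beta(t)=\E[g\,\psi(t,g)] .
\]
Then $\beta(t)^2\le\nu(t)\le4\Pr[|g|\ge|t|-1]$. Gaussian integration by parts
gives $\beta(t)=2\Pr[|t-g|<1]$, which is four times the density of $g+U$. So
$\beta$ is even and $\beta\star\beta=16\kappa$.

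The Hermite expansion of $\psi(t,\cdot)$ has only terms of odd degree. Hence,
for $p=ni+j$ and fixed $t,t'$,
\[
 \bigl|\E[\psi(t,\xi_i)\psi(t',\zeta_j)]-\theta_p\beta(t)\beta(t')\bigr|
 \le|\theta_p|^3\sqrt{\nu(t)\nu(t')}\le2m^{-3}\sqrt{\nu(t)} .
\]
Summands from the same family are independent given $(y,z)$. Therefore
\begin{align*}
 \E[H_\theta^2\mid y,\ \Lambda z=w]
 &=\sum_i\nu(w-ni)+\sum_j\nu(w-y/\Delta+j)\\
 &\quad+2\sum_{i,j}\Bigl(\theta_{ni+j}\,\beta(w-ni)\,\beta(w-y/\Delta+j)
 +O\bigl(m^{-3}\sqrt{\nu(w-ni)}\bigr)\Bigr).
\end{align*}
The quantity in the lemma is the integral of this expression against
$e^{-w^2/(2\Lambda^2)}\,dw$. The $O(\cdot)$ terms contribute
$O(n^2m^{-3})=O(m^{-2})$.

In the other terms, replace $e^{-w^2/(2\Lambda^2)}$ by $1$, which changes it by
at most $|w|/\Lambda$. Each of the $O(n^2)$ terms involving $w-ni$ is
$O(\sqrt{\nu(w-ni)})$, so its integral changes by $O(n^2/\Lambda)$. The integral
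of each of the $n$ remaining terms changes by $O((n+|y|/\Delta)/\Lambda)$. The
total change is $O(m^{-2}+m^{-3}|y|)$.

After the replacement, the first two sums integrate to $V=(3n+1)\int\nu$. The
term with indices $i,j$ integrates to
$2\theta_p\,(\beta\star\beta)(y/\Delta-p)=32\,\theta_p\kappa_p(y)$, where
$p=ni+j$.
\end{proof}

\subsection{Controlling the Moments}

Adding variance near $y=p\Delta$ changes the expectation of a polynomial $P$ in
proportion to $P''$ near that point. Accordingly, define the linear functionals
\[
 \lambda_p(Q)=\E\bigl[Q(\phi(g))\,\kappa_p(g)\bigr],\qquad p\in\calJ .
\]
We first show that no polynomial of degree at most $m$ escapes all of them.

\begin{lemma}\label{lem:frame}
For all $Q\in\calP_m$, we have
$\sum_{p\in\calJ}|\lambda_p(Q)|\ge\frac12\norm Q_1$.
\end{lemma}

\begin{proof}
Assume $\norm Q_1=1$ and let $G=Q\gamma$. By \eqref{eq:unity} and
Lemma~\ref{lem:poly}(3),
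\[
 \sum_{p\in\calJ}\Bigl|\lambda_p(Q)-\int G\kappa_p\Bigr|
 \le\E|Q(\phi(g))-Q(g)|\le0.1 .
\]
By the triangle inequality,
\[
 \Bigl|\int G\kappa_p\Bigr|\ge\int|G|\,\kappa_p-2\int|G-G(p\Delta)|\,\kappa_p .
\]
Fix $t\in\R$. As $p$ ranges over the integers, the intervals with endpoints
$p\Delta$ and $(p+t)\Delta$ cover each point at most $|t|+1$ times. Using
Lemma~\ref{lem:poly}(1), we get
\begin{align*}
 \sum_{p\in\calJ}\int|G-G(p\Delta)|\,\kappa_p
 &=\Delta\int\kappa(t)\sum_{p\in\calJ}|G((p+t)\Delta)-G(p\Delta)|\,dt\\
 &\le\Delta\int(|t|+1)\,\kappa(t)\,dt\cdot\int|G'|
 \ \le\ 3\Delta C_0\sqrt m=0.03 .
\end{align*}
Finally, if $|y|\le4\sqrt m$ and $p\notin\calJ$, then
$|y/\Delta-p|\ge\sqrt m/\Delta$ by the choice of $n$. So
$\sum_{p\in\calJ}\kappa_p(y)=1-o(1)$ uniformly over such $y$. By
Lemma~\ref{lem:poly}(2), $\sum_{p\in\calJ}\int|G|\,\kappa_p=1-o(1)$. Altogether,
the sum in the lemma is at least $1-0.1-0.06-o(1)$.
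\end{proof}

Next we add the strips to $\phi$ and compute the effect on the moments. Set
\[
 \epsilon=m^{-8},\qquad X_\theta=\phi(y)+\epsilon H_\theta,\qquad
 \sigma^2=\frac{\epsilon^2}{\sqrt{2\pi}\,\Lambda}=\Theta(m^{-20}),\qquad
 s_0=\sqrt{1+\sigma^2V}.
\]

\begin{lemma}\label{lem:expand}
Uniformly over $\theta\in\calK$ and $P\in\calP_m$,
\[
 \E P(X_\theta)-\E P(s_0g)
 =16\sigma^2\Bigl(\sum_{p\in\calJ}\theta_p\lambda_p(P'')
 +O(m^{-2})\norm{P''}_1\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Q=P''$. It suffices to bound every error term by $O(m^{-22})\norm Q_1$. We
have $|\epsilon H_\theta|\le8n\epsilon=O(m^{-15/2})$. So all points between
$\phi(y)$ and $X_\theta$ are within $2\Delta$ of $y$, and
Lemma~\ref{lem:poly}(3) applies to them.

Expand $P(X_\theta)$ to second order around $\phi(y)$. The linear term has mean
zero by Lemma~\ref{lem:variance}. The remainder, in integral form, has
expectation $O(m^{-45/2})\norm{Q'}_1=O(m^{-22})\norm Q_1$. For the quadratic
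term we use Lemma~\ref{lem:variance}, together with the bounds
$\E|Q(\phi(y))|=O(\norm Q_1)$ and $\E|yQ(\phi(y))|=O(\sqrt m\,\norm Q_1)$. This
gives
\[
 \E P(X_\theta)=\E P(\phi(g))+\frac{\sigma^2V}2\,\E Q(\phi(g))
 +16\sigma^2\sum_p\theta_p\lambda_p(Q)+O(m^{-22})\norm Q_1 .
\]
By Lemma~\ref{lem:zigzag}(3) and $\norm{Q''}_1=O(m)\norm Q_1$, we may replace
$\phi(g)$ by $g$ in the first two terms, within the same error.

On the other hand, $s_0g$ has the law of $g$ plus an independent
$\calN(0,\sigma^2V)$ variable. By Lemma~\ref{lem:poly}(1),
\[
 \E P(s_0g)=\sum_{k\ge0}\frac{(\sigma^2V/2)^k}{k!}\,\E P^{(2k)}(g)
 =\E P(g)+\frac{\sigma^2V}2\,\E Q(g)+O(\sigma^4V^2m)\norm Q_1 .
\]
Since $\sigma^4V^2m=O(m^{-38})$, subtracting the two displays proves the lemma.
\end{proof}

We can now make the error vanish.

\begin{lemma}\label{lem:exact}
There is $\theta\in\calK$ such that $\E P(X_\theta)=\E P(s_0g)$ for all
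$P\in\calP_m$.
\end{lemma}

\begin{proof}
Both $X_\theta$ and $s_0g$ have mean zero. So
$(\E P(X_\theta)-\E P(s_0g))/(16\sigma^2)$ depends only on $P''$, and it defines
an element of the dual space of $(\calP_{m-2},\norm\cdot_1)$. Write this element
as
\[
 \mathcal L\theta+\mathcal E(\theta),\qquad\text{where }
 \mathcal L\theta=\sum_p\theta_p\lambda_p .
\]
By Lemma~\ref{lem:expand}, $\mathcal E(\theta)$ has norm $O(m^{-2})$. It is
continuous in $\theta$, because $H_\theta$ is bounded and is continuous in
$\theta$ at every input.

The set $\mathcal L\calK$ is compact and convex. By Lemma~\ref{lem:frame},
\[
 \max_{\theta\in\calK}(\mathcal L\theta)(Q)=\frac1m\sum_p|\lambda_p(Q)|
 \ge\frac{\norm Q_1}{2m}
\]
for every $Q\in\calP_{m-2}$. By the separating hyperplane theorem,
$\mathcal L\calK$ contains every functional of norm at most $1/(2m)$.
Therefore the correspondence
\[
 \theta\mapsto\{\theta'\in\calK:\ \mathcal L\theta'=-\mathcal E(\theta)\}
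\]
has nonempty convex values and a closed graph. By Kakutani's fixed point
theorem, some $\theta\in\calK$ belongs to its own image. For this $\theta$ we
have $\mathcal L\theta+\mathcal E(\theta)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\begin{proof}
Take $\theta$ from Lemma~\ref{lem:exact}, and let $f=X_\theta/s_0$, viewed as a
function of $(y,z,\xi,\xi')\in\R^{3n+3}$. Part~1 follows from that lemma. Note
that $1\le s_0\le1+O(m^{-19})$.

\emph{Size, weights and conditioning.}
By Lemma~\ref{lem:zigzag}, $\phi$ is an affine function with bounded
coefficients plus $O(\sqrt m)$ terms $c_i\relu(y-y_i)$, where $|c_i|\le L$ and
$|y_i|\le R$. So it is a network of size $O(\sqrt m)$ with weights $O(1)$. The
function $\epsilon H_\theta$ is a network of size $4(3n+1)$ with weights
$O(\epsilon\Lambda)=O(m^{-4})$. In particular, its Lipschitz constant is $o(1)$.
By Lemma~\ref{lem:zigzag}(1), $f$ is $L$-Lipschitz and increases in $y$ with
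slope at least $\ell$.

\emph{Part 2.}
Fix all inputs except $y$. The map $y\mapsto f$ has slope at least $\ell$ and
satisfies $|f|\le|y|+1$. So the conditional density of $f$ at $t$ is at most
$\ell^{-1}\gamma(\max(|t|-1,0))$. The same bound holds for the density of $A$,
and hence $\int A^2/\gamma=O(1)$.

\emph{Part 3.}
Let $B$ be as in Lemma~\ref{lem:zigzag}(4). When $|y|\le m$, we have
$|f-\phi(y)|=O(m^{-7})$. So if exactly one of $f$ and $\phi(y)$ lies in $B$,
then either $|y|>m$, or $\phi(y)$ is within $O(m^{-7})$ of one of the
$O(\sqrt m)$ endpoints of $B$. The density of $\phi(y)$ is at most $1/\ell$, so
this has probability $o(1)$. Thus $A(B)-\gamma(B)=\rho'+o(1)$, which exceeds
$\rho-\delta$ by \eqref{eq:rhoprime}.
\end{proof}

\section{Optimality of the Construction}

\subsection{Number of Neurons}

We first show that the pushforward of a small network cannot have much
structure at scales below $1/S$. Write $A+h$ for the translate of $A$ by $h$.

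\begin{lemma}\label{lem:shift}
Let $A$ be the pushforward of a network $f$ of size $S$ with
$\norm{\nabla f}\ge\ell$ almost everywhere. Then $A$ has a density, and
$\dtv(A,A+h)\le5\sqrt{S|h|/\ell}$ for all $h\in\R$.
\end{lemma}

\begin{proof}
Let $X,Y$ be independent standard Gaussian vectors, and let
$\varphi(t)=f(X\cos t+Y\sin t)$. For $t$ uniform on $[0,2\pi]$, the variable
$\varphi(t)$ has law $A$. Fix $\alpha>0$ and write $A=A_0+A_1$, where $A_0$ is
the contribution of the event $|\varphi'(t)|<\alpha$.

For each $t$, the vectors $X\cos t+Y\sin t$ and $-X\sin t+Y\cos t$ are
independent standard Gaussians. Given the first, $\varphi'(t)$ is a centered
Gaussian with variance at least $\ell^2$. So $A_0$ has mass at most
$\alpha/\ell$.

Now fix $X,Y$. The input of each ReLU changes sign at most twice on $[0,2\pi]$.
This gives at most $2S+1$ intervals, on each of which $\varphi$ has the form
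$c_1\cos(t-c_2)+c_3$. Cutting each at the points of $c_2+\frac\pi2\mathbb Z$
gives at most $15S$ intervals on which both $\varphi$ and $|\varphi'|$ are
monotone.

In each of these, the set where $|\varphi'|\ge\alpha$ is a subinterval. The
image of $dt/(2\pi)$ on this subinterval has a density that is monotone on an
interval, is zero elsewhere, and is at most $1/(2\pi\alpha)$. Translating such a
density by $h$ changes it by at most $|h|/(\pi\alpha)$ in Lebesgue $L^1$ norm.
Summing over the intervals and averaging over $X,Y$ gives
\[
 \dtv(A,A+h)\le\frac\alpha\ell+\frac{5S|h|}{\alpha}.
\]
Optimizing over $\alpha$ proves the bound. Since $A_1$ has a density for every
$\alpha$, letting $\alpha\to0$ shows that $A$ has one too.
\end{proof}

\begin{theorem}\label{thm:size}
For all $\ell,\delta\in(0,1)$ there is a constant $C$ with the following
property. Let $A$ be as in Lemma~\ref{lem:shift}, and suppose that
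$\dtv(A,\gamma)\ge\delta$. Then
$|\E_{x\sim A}[x^k]-\E[g^k]|\ge e^{-CS}$ for some $k\le CS^2$.
\end{theorem}

No bound on the weights, the Lipschitz constant or the input dimension is
needed here.

\begin{proof}
Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a
finite first moment, and its characteristic function vanishes outside $[-1,1]$.
Let $J_T(x)=TJ(Tx)$. By Lemma~\ref{lem:shift}, we can choose $T=\Theta(S)$ with
$T\ge1$ so that convolution with $J_T$ moves each of $A$ and $\gamma$ by at most
$\delta/4$ in total variation. Then
\[
 \int\max(\gamma\star J_T-A\star J_T,\,0)\ge\delta/2 .
\]
All but $\delta/4$ of the mass of $\gamma\star J_T$ lies in an interval of
length $O(1)$. So the two densities differ by $\Omega(1)$ at some point. By
Fourier inversion, there is $t\in[-T,T]$ with
\[
 \bigl|\E_{x\sim A}[e^{itx}]-\E[e^{itg}]\bigr|\ge c/T,
\]
where $c>0$ depends only on $\delta$.

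Let $m$ be even, and let $M$ be the largest difference between corresponding
moments of $A$ and $\gamma$ of degree at most $m$. Expand $e^{itx}$ to degree
$m-1$, with remainder at most $(tx)^m/m!$. This bounds the left side above by
\[
 M\sum_{k\le m}\frac{T^k}{k!}+\frac{2T^m\,\E[g^m]}{m!}
 \le Me^T+2\Bigl(\frac{eT^2}m\Bigr)^{m/2}.
\]
For a suitable $m=\Theta(T^2)$, the last term is at most $c/(2T)$. Hence
$M\ge ce^{-T}/(2T)$.
\end{proof}

The method of moments now gives an algorithm matching Theorem~\ref{thm:main}.
The proof is in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
Fix $0<\ell<1<L$ and $\delta\in(0,1)$. For $d\ge2$ and $1\le S\le\sqrt d$, there
is an algorithm that learns every member of $\calG_d(S,\ell,L)$ to total
variation distance $\delta$, using $d^{O(S^2)}$ queries to
$\STAT(d^{-O(S^2)})$.
\end{theorem}

\begin{remark}
Without the lower bound on the gradient, the construction is still optimal in a
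weaker sense. The proof of Lemma~\ref{lem:exact} allows any fixed functional of
norm at most $1/(4m)$ to be added to $\mathcal E$, and adding a constant to $f$
adjusts the mean. So networks of size $O(\sqrt m)$ realize a whole neighborhood
of the Gaussian moment vector in $\R^m$. Conversely, by rotation invariance we
may assume that a network of size $S$ has input dimension $S$. For each choice
of signs, its moments are then locally Lipschitz functions of $S^2+S$
parameters, so they can fill a neighborhood only if $m\le S^2+S$. We leave open
whether some degenerate network can match the Gaussian moments to a higher
degree.
\end{remark}

\subsection{Lipschitz Constant}

Taking $\ell$ small in Theorem~\ref{thm:moment} gives distance arbitrarily close
to $1-1/L$. No $L$-Lipschitz function does better, whatever its size or depth.

\begin{proposition}\label{prop:lip}
Let $L\ge1$. For each $m$, let $A_m$ be the pushforward of a standard Gaussian
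under an $L$-Lipschitz function, and suppose that $A_m$ has the same first $m$
moments as $\gamma$. Then $\limsup_m\dtv(A_m,\gamma)\le1-1/L$.
\end{proposition}

\begin{proof}
Let $F_m$ be the distribution function of $A_m$. The Gaussian is determined by
its moments, so $F_m\to\Phi$ pointwise. For $h>0$, the Gaussian isoperimetric
inequality gives $F_m(t+h)\ge\Phi(\Phi^{-1}(F_m(t))+h/L)$. Hence
$F_m'(t)\ge\gamma(\Phi^{-1}(F_m(t)))/L$ almost everywhere, and the right side
tends to $\gamma(t)/L$. By Fatou's lemma,
$1-\dtv(A_m,\gamma)=\int\min(F_m',\gamma)$ has limit inferior at least $1/L$.
\end{proof}

\begin{thebibliography}{DKKLP25}

\bibitem[BS23]{BS23} R.-D. Buhai and D. Steurer.
Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical
Gaussian mixtures. COLT 2023. arXiv:2112.05445.

\bibitem[CLL22]{CLL22} S. Chen, J. Li, and Y. Li.
Learning (very) simple generative models is hard. NeurIPS 2022.
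arXiv:2205.16003.

\bibitem[DB26]{DB26} E. Dogariu and J. Bruna.
Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

\bibitem[DKKLP25]{DKKLP25} I. Diakonikolas, D. M. Kane, S. Karmalkar,
J. C. H. Lee, and T. Pittas. On learning parallel pancakes with mostly uniform
weights. arXiv:2504.15251, 2025.

\bibitem[DKKZ20]{DKKZ20} I. Diakonikolas, D. M. Kane, V. Kontonis, and
N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer
ReLU networks. COLT 2020.

\bibitem[DKPP24]{DKPP24} I. Diakonikolas, S. Karmalkar, S. Pang, and
A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis.
arXiv:2410.21426, 2024.

\bibitem[DKRS23]{DKRS23} I. Diakonikolas, D. M. Kane, L. Ren, and Y. Sun.
SQ lower bounds for non-Gaussian component analysis with weaker assumptions.
NeurIPS 2023. arXiv:2403.04744.

\bibitem[DKS17]{DKS17} I. Diakonikolas, D. M. Kane, and A. Stewart.
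Statistical query lower bounds for robust estimation of high-dimensional
Gaussians and Gaussian mixtures. FOCS 2017.

\bibitem[DKZ20]{DKZ20} I. Diakonikolas, D. M. Kane, and N. Zarifis.
Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs
under Gaussian marginals. NeurIPS 2020.

\bibitem[EI20]{EI20} A. Eskenazis and P. Ivanisvili.
Dimension independent Bernstein--Markov inequalities in Gauss space.
\emph{J. Approx. Theory}, 2020. arXiv:1808.01273.

\bibitem[FGRVX17]{FGRVX17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and
Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques.
\emph{J. ACM}, 2017.

\bibitem[HR65]{HR65} C. R. Hobby and J. R. Rice.
A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 1965.

\bibitem[Kan11]{Kan11} D. M. Kane.
The Gaussian surface area and noise sensitivity of degree-$d$ polynomial
threshold functions. \emph{Computational Complexity}, 2011.

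\bibitem[KN77]{KN77} M. G. Krein and A. A. Nudelman.
\emph{The Markov Moment Problem and Extremal Problems}. AMS, 1977.

\bibitem[LZZ24]{LZZ24} S. Li, I. Zadik, and M. Zampetakis.
On the hardness of learning one hidden layer neural networks. Preprint, 2024.

\bibitem[MV10]{MV10} A. Moitra and G. Valiant.
Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.

\bibitem[Pis86]{Pis86} G. Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.

\bibitem[PV10]{PV10} P. Pal and P. P. Vaidyanathan.
Nested arrays: A novel approach to array processing with enhanced degrees of
freedom. \emph{IEEE Trans. Signal Processing}, 2010.

\bibitem[SDDD22]{SDDD22} A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux.
Can push-forward generative models fit multimodal distributions? NeurIPS 2022.

\bibitem[WDS19]{WDS19} S. Wu, A. G. Dimakis, and S. Sanghavi.
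Learning distributions generated by one-layer ReLU networks. NeurIPS 2019.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
Gaussian hypercontractivity gives $\norm Q_4\le3^{m/2}\norm Q_2$. Together with
H\"older's inequality $\norm Q_2\le\norm Q_1^{1/3}\norm Q_4^{2/3}$, this gives
$\norm Q_2\le3^m\norm Q_1$. Since $\Pr[|g|>4\sqrt m]\le e^{-8m}$,
Cauchy--Schwarz proves Part~2. Similarly,
\[
 \E|gQ(g)|\le4\sqrt m\,\norm Q_1+\norm Q_2\,(\E g^4)^{1/4}e^{-2m}
 \le5\sqrt m\,\norm Q_1 .
\]
Part~1 now follows from Fact~\ref{fact:freud}, the identity
$(Q\gamma)'=(Q'-yQ)\gamma$, and the bound
$\norm{Q\gamma}_\infty\le\int|(Q\gamma)'|$.

For Part~3, Taylor's formula gives
$|Q(Y)-Q(g)|\le\sum_{k\ge1}(2\Delta)^k|Q^{(k)}(g)|/k!$. By Part~1, the
expectation of this sum is at most $(e^{1/50}-1)\norm Q_1$. Including the term
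$k=0$ and multiplying by $|g|$ gives
$\E|gQ(Y)|\le e^{1/50}C_0\sqrt m\,\norm Q_1$ in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Let the input be $P_v^A$, generated by $F_{f,v}$. Take $C\ge1$ from
Theorem~\ref{thm:size}, and set $m=\lceil CS^2\rceil$ and $\alpha=e^{-CS}/m!$.
Since $m=O(d)$, we have $\alpha\ge d^{-O(m)}$. Let $h=c_1/S$ and
$\omega=c_2h^2$, where $c_1,c_2>0$ are sufficiently small constants.

\emph{Finding the direction.}
Let $a_k=\E_{x\sim A}\He_k(x)$, where $\He_k$ is the monic Hermite polynomial.
The coefficients of $x^k$ in this basis are nonnegative and sum to at most
$k!$. So Theorem~\ref{thm:size} shows that either $\dtv(A,\gamma)<\delta$, or
$|a_k|\ge\alpha$ for some $1\le k\le m$.

Consider the Hermite tensor $\E_{Z\sim\calN(0,\Id_d)}(x+iZ)^{\otimes k}$. Its
expectation over $x\sim P_v^A$ is $a_kv^{\otimes k}$. Every coordinate of $x$ is
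an $L$-Lipschitz function of a standard Gaussian, with mean in $[-L,L]$. By
Gaussian concentration and H\"older's inequality, each entry of the tensor has
second moment at most $O(k)^k\le d^{O(m)}$. Truncating an entry at level $M$
therefore changes its mean by at most $d^{O(m)}/M$. It follows that $d^{O(m)}$
queries of tolerance $d^{-O(m)}$ estimate all the tensors $a_kv^{\otimes k}$,
$1\le k\le m$, to Frobenius error $\alpha\omega$.

If every estimate has norm below $\alpha/2$, output $\calN(0,\Id_d)$, which is
then within $\delta$ of the input. Otherwise take an estimate of norm at least
$\alpha/2$, for which $|a_k|\ge\alpha/4$. Flatten it to a $d\times d^{k-1}$
matrix, and let $\hat v$ be its top left singular vector. After replacing
$(f,v)$ by $(-f,-v)$ if necessary, we have $\norm{\hat v-v}=O(\omega)$.

\emph{The error in the direction is harmless.}
Let $A'=A\star\calN(0,h^2)$. By Lemma~\ref{lem:shift},
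$\dtv(A,A')\le\delta/10$. The distribution $P_v^{A'}$ is the mixture over
$t\sim A$ of the Gaussians $\calN(tv,\Id-(1-h^2)vv^\top)$. Their covariance is
at least $h^2\Id$. So replacing $v$ by $\hat v$ moves each of them by
$O(\omega|t|/h+\omega/h^2)$ in total variation. Since $\E_{t\sim A}|t|=O(1)$, we
conclude that
\[
 \dtv(P_v^A,P_{\hat v}^A)\le\delta/4 .
\]

\emph{Estimating the marginal.}
Let $\tilde A$ be the law of $\iprod{\hat v,x}$ for $x\sim P_v^A$. The last
display gives $\dtv(\tilde A,A)\le\delta/4$. Divide $\R$ into bins of width $h$,
and let $\Pi$ be the operation that spreads the mass of each bin uniformly over
it. This operation does not increase total variation distance. Moreover, by
Lemma~\ref{lem:shift},
\[
 \dtv(A,\Pi A)\le\frac1h\int_{-h}^h\dtv(A,A+t)\,dt\le\delta/4 .
\]
Hence $\dtv(\Pi\tilde A,A)\le\delta/2$.

The second moment of $\tilde A$ is $O(1)$, so all but $\delta/16$ of its mass
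lies in $O(1/h)$ known bins. Querying the mass of each of these, with tolerance
a small constant times $h$, gives a distribution $\hat A$ within $\delta/4$ of
$\Pi\tilde A$. The algorithm outputs $P_{\hat v}^{\hat A}$. Its distance from
the input is at most
$\dtv(\hat A,A)+\dtv(P_{\hat v}^A,P_v^A)\le3\delta/4+\delta/4=\delta$.
\end{proof}

\end{document}
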